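# An Exact Threshold for Ollivier-Ricci Pruning in High Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ORC-ManL algorithm of Saidi, Hickok and Blumberg flags the edges of a nearest neighbor graph that have low Ollivier-Ricci curvature, and deletes those with no short detour through unflagged edges. We ask how many neighbors it needs when the data manifold has large intrinsic dimension $m$. For small noise and sparse shortcuts, the answer is a sharp exponential threshold. With $k=c^m$ neighbors and $c>c_*$, the algorithm deletes exactly the shortcut edges. With $c<c_*$ it deletes almost every edge, even if there are no shortcuts. We compute $c_*$ as a function of the algorithm's parameters; the published defaults give $c_*\approx1.507$. The proof rests on a limit law in which a good edge has curvature $-2$, $-1$ or $0$ according to its length. A typical good edge rises above $-1$ only when $k$ is about $m^{m/4}$, and we find the exact profile of that transition.

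## 1 Introduction

Nearest neighbor graphs of noisy data can contain shortcuts, which join points that are far apart on the underlying manifold. Saidi et al. (2025a) proposed ORC-ManL to remove them. Its first stage flags edges of low Ollivier-Ricci curvature (ORC). Its second stage spares a flagged edge if the unflagged edges offer a short detour.

The method therefore depends on good edges having higher curvature than shortcuts. The existing support for this comes from limits in which the manifold is fixed and the degree grows without bound, and from synthetic experiments on curves and surfaces. This leaves a basic question: **how many neighbors does ORC-ManL need on an $m$-dimensional manifold?**

In high dimension, the neighborhoods of the endpoints of a typical edge barely overlap. A translation carries one ball to the other, but it does not carry sample points to sample points. Curvature is then decided by whether the two neighborhoods can be matched along paths of one or two hops. We solve this matching problem, and then determine when the edges that pass the first stage supply the detours required by the second.

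### 1.1 Contributions

Our results hold for both $\epsilon$-radius and $k$-nearest neighbor graphs.

1. We find the limiting curvature of a good edge as a function of its length and the degree (Theorem 3.1). Below about $1.274^m$ neighbors, a typical good edge has curvature tending to $-2$, as a shortcut does.
2. We show that typical good edges pass from $-1$ to $0$ at superexponential degree, along a Gaussian distribution function (Theorem 3.2).
3. We prove an all-or-nothing threshold for the full algorithm, with an explicit base (Theorem 3.3).

### 1.2 Related Work

**Graph Pruning.** Saidi et al. (2025a) study shortcuts as the noise vanishes and good edges as the sample grows. Saidi et al. (2025b) use a model with randomly added edges. They show that points in one component are joined by positively curved paths, while edges between components are negatively curved. Both analyses fix the dimension. Iwasaki et al. (2026) use the same two stages with another curvature. Parthasarathy et al. (2017) and Kahle et al. (2018) remove inserted edges using Jaccard indices and cliques. To our knowledge, the dependence of ORC-ManL on dimension has not been studied.

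**Ollivier-Ricci Curvature.** In fixed dimension, weighted or mesoscopic versions of the curvature of Ollivier (2009) converge, after rescaling, to Ricci curvature (van der Hoorn et al., 2020; García Trillos and Weber, 2023; Hickok and Blumberg, 2025). Micaletto and Nigrelli (2026) study unweighted curvature on hyperbolic random graphs. The closest precedent for Theorem 3.1 is due to Bhattacharya and Mukherjee (2015). Following Lin et al. (2011), they obtain the plateaus $-2,-1,0$ in Erdős–Rényi graphs through near-perfect matchings. In our setting the edges are dependent, and the thresholds come from Euclidean optimization problems.

**High-Dimensional Point Processes.** Penrose (1996) and Anantharam and Baccelli (2016) find percolation and coverage thresholds as the dimension grows. Our Lemma A.2 adapts the soft covering lemma of information theory (Wyner, 1975; Cuff, 2013). Lemma A.4 uses the disjoint-tuple count of Erdős and Tetali (1990).

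## 2 Background and Definitions

### 2.1 Manifolds and Noisy Samples

We use the sampling model of Saidi et al. (2025a). Let $\mathcal M\subset\mathbb R^D$ be a compact smooth $m$-manifold without boundary. Let $1/r_0$ be the largest ambient acceleration of a unit-speed geodesic. The branch separation $s_0$ is the largest number such that points of $\mathcal M$ at Euclidean distance below $s_0$ have geodesic distance at most $\pi r_0$.

The data are $n$ independent points in the $\tau$-tubular neighborhood of $\mathcal M$, with density proportional to $\exp(-\operatorname{dist}(z,\mathcal M)^2/2\sigma^2)$. Here $\sigma>0$ is arbitrary, and $\tau$ is small enough that projection to $\mathcal M$ is unique. We write $d_{\mathcal M}(x,y)$ for the geodesic distance between the projections of $x$ and $y$.

> **Proposition 1.** Let $m\to\infty$, with $\epsilon/r_0$ and $\tau/\epsilon$ both $o(m^{-1/2})$, and scale so that $\epsilon=1$. The following hold uniformly.
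>
> (a) The projected points have density $(1+o(1))/\operatorname{Vol}(\mathcal M)$.
>
> (b) On a ball of fixed radius, normal coordinates change distances by a factor $1+o(1/m)$ and volumes by a factor $1+o(1)$.
>
> (c) If $d=d_{\mathcal M}(x,y)\le(\pi+1)r_0$ and $\min\{d,\|x-y\|\}\le2$, then $(1-o(1/m))\,d^2\le\|x-y\|^2\le d^2+o(1/m)$.

### 2.2 Nearest Neighbor Graphs and Shortcuts

Let $\omega_m$ be the volume of the unit $m$-ball, and relate $k$ and $\epsilon$ by
$$k=n\,\omega_m\epsilon^m/\operatorname{Vol}(\mathcal M).$$
The graph $G$ is either the $\epsilon$-radius graph or the $k$-NN graph, in which two points are joined if either is among the other's $k$ nearest neighbors. The weight of an edge is its Euclidean length.

> **Definition 2.1** (Saidi et al., 2025a). An edge $xy$ is a *shortcut* if $d_{\mathcal M}(x,y)>(\pi+1)r_0$. Otherwise it is *good*.

We also allow an adversary who sees the data to add further shortcuts to $G$.

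### 2.3 Ollivier-Ricci Curvature

For an edge $xy$, let $\mu_x$ and $\mu_y$ be uniform on the neighbor sets $\mathcal N(x)\setminus\{y\}$ and $\mathcal N(y)\setminus\{x\}$. Its curvature is
$$\kappa(x,y)=1-W(\mu_x,\mu_y),$$
where $W$ is the 1-Wasserstein distance for the hop metric. All hop distances involved are at most $3$. Hence $\kappa\in[-2,1]$, and changing the measures by $\eta$ in total variation within these neighborhoods changes $\kappa$ by $O(\eta)$.

## 3 Method and Theoretical Results

We first recall the algorithm. All proofs are in the appendix.

> **Algorithm 1** (ORC-ManL; Saidi et al., 2025a). Given $G$ and thresholds $\theta$ and $L$:
>
> 1. Flag every edge with $\kappa\le\theta$. Let $G'$ consist of the unflagged edges.
> 2. Delete from $G$ every flagged edge whose endpoints have weighted distance greater than $L\epsilon$ in $G'$.

In the original parameters,
$$\theta=-1+4(1-\delta),\qquad L=\frac{\pi(\pi+1)(1-\lambda)}{2\sqrt{24\lambda}}.$$
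The defaults $\delta=0.8$ and $\lambda=0.01$ give $\theta=-0.2$ and $L\approx13.147$.

We fix $\theta$ and $L$ and let $m\to\infty$. Everything else may depend on $m$, and "with high probability" (w.h.p.) refers to this limit. We assume:

1. (*Flatness*) $\epsilon/r_0=o(m^{-1/2})$ and $\tau/\epsilon=o(m^{-1/2})$.
2. (*Size*) $\log n=e^{o(m)}$, and $h_m:=k^{-2/m}\to h\in[0,1)$.
3. (*Sparse shortcuts*) For some $\eta_m\to0$, w.h.p. at most a fraction $\eta_m$ of the neighbors of each vertex are incident to a shortcut.

Thus $k=c^m$ corresponds to $h=c^{-2}$. Geometrically, $h_m\epsilon^2$ is about the squared distance from a point to its nearest neighbor. A round sphere of radius $m\epsilon$ with $k=c^m$, $c>1$, and small noise satisfies all three assumptions and has no shortcuts. Assumption 3 also holds in the following case, where the condition on $s_0$ follows from the $\epsilon$-radius criterion of Saidi et al. (2025a).

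> **Proposition 2.** Let $G$ be the $\epsilon$-radius graph with no added edges. If $s_0>\epsilon+\tau$, $D=O(m)$ and $h>0$, then Assumptions 1 and 2 imply Assumption 3.

Under these assumptions, w.h.p. every shortcut has curvature $-2+o(1)$ (Lemma A.1). To describe the good edges, define for $s\in[0,1]$
$$F_1(s)=1-\frac{(1+s)^2}{4},\qquad F_2(s)=\max_{0\le r\le1}\tfrac12\sqrt{(1-r^2)(2+2r-s)}.$$
Both functions are continuous and strictly decreasing. Taking $r=(1+s)/2$ shows that $F_1\le F_2$.

> **Theorem 3.1 (Curvature of Good Edges).** Fix $\eta>0$. W.h.p. the following hold for $j=1,2$ and every good edge $xy$, where $s=\min\{1,\|x-y\|^2/\epsilon^2\}$.
>
> (a) If $h\le F_j(s)-\eta$, then $\kappa(x,y)\ge1-j-\eta$.
>
> (b) If $s\ge\eta$ and $h\ge F_j(s)+\eta$, then $\kappa(x,y)\le-j+\eta$.
>
> (c) If $s\ge\eta$, then $\kappa(x,y)\le\eta$.

For fixed $s>0$, this says that
$$\kappa\to\begin{cases}0,&h<F_1(s),\\-1,&F_1(s)<h<F_2(s),\\-2,&h>F_2(s).\end{cases}$$
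Almost all edges have $s=1-o(1)$. Their curvature jumps from $-2$ to $-1$ at
$$c=F_2(1)^{-1/2}=\left(\frac{216}{35+13\sqrt{13}}\right)^{1/4}\approx1.274.$$
Since $F_1(1)=0$, no exponential degree takes them above $-1$. The next theorem finds the degree that does. Let $\Phi$ be the standard normal distribution function.

> **Theorem 3.2 (Gaussian Crossover).** Suppose that $h=0$ and $\sqrt m\,k^{-2/m}\to\alpha\in[0,\infty]$. For each $\eta>0$, w.h.p. all but a fraction $\eta$ of the edges have curvature within $\eta$ of
> $$1-2\Phi(\alpha/4).$$

At the default $\theta$ and any exponential degree, the first stage therefore flags almost every edge. The outcome depends on whether the few remaining short edges form enough detours. For $\ell\ge2$, put
$$\gamma_\ell=\frac{\ell^{(\ell-2)/(\ell-1)}}{\ell-1}.$$
Then $\gamma_\ell\le1$ by the AM–GM inequality, and $\gamma_\ell\to1$. Define
$$H_j(L)=\max\left\{F_j(1),\ \max_{\ell\ge2}\ \max_{0\le s\le\min\{1,L^2/\ell^2\}}\min\left\{F_j(s),\ \gamma_\ell\left(s-\ell^{-2}\right)\right\}\right\}.$$
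The inner minimum describes a detour of $\ell$ edges, each of squared length $s\epsilon^2$. Its first entry decides whether such edges are unflagged, and its second decides whether the detour exists.

> **Theorem 3.3 (All-or-Nothing Pruning).** Fix $L>1$. Let $j=1$ if $\theta\in(-1,0)$, and $j=2$ if $\theta\in(-2,-1)$.
>
> (a) If $h<H_j(L)$, then w.h.p. ORC-ManL deletes every shortcut and no good edge.
>
> (b) If $h>H_j(L)$, then for some $\beta>0$, w.h.p. it keeps at most a fraction $e^{-\beta m}$ of the edges.
>
> The critical base is thus $c_*=H_j(L)^{-1/2}$.

As $L\to\infty$, the value $H_j(L)$ increases to the fixed point of $F_j$. For $j=1$ this point is $2\sqrt3-3$. Raising $\theta$ or lowering $L$ can only delete more edges. Hence the best base available over all $\delta\in[0,1)$ and $\lambda\in(0,1)$ is the infimum
$$\sqrt{1+2/\sqrt3}\approx1.468.$$

> **Remark 1.** The threshold is caused by the curvature filter. In the setting of Proposition 2, every shortcut is longer than $\epsilon-\tau$. Suppose we flag the edges longer than this and keep the second stage. By Lemma A.5(a), recovery is then exact for any $c>1$, once $L$ is large enough.

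## 4 Numerical Values

The numbers in this section are evaluations of the formulas above, not simulations. The $\ell$-th term of $H_j(L)$ is at most $(L^2-1)/\ell^2$, so only finitely many terms need checking.

| $\lambda$ | $L$ | $c_*$ for $\theta\in(-1,0)$ | $c_*$ for $\theta\in(-2,-1)$ |
|---|---|---|---|
| $0.1$ | $3.779$ | $1.557$ ($\ell=5$) | $1.247$ ($\ell=4$) |
| $0.01$ | $13.147$ | $\mathbf{1.507}$ ($\ell=18$) | $1.234$ ($\ell=15$) |
| $\to0$ | $\to\infty$ | $1.468$ | $1.223$ |

For the defaults, the optimum has $\gamma_{18}\approx0.89327$ and $s\approx0.49612$, which give $H_1\approx0.44041$.

The second stage saves a superexponential factor in the degree. By Theorem 3.2, the first stage alone at $\theta=-0.2$ begins to keep most edges at $\alpha=4\Phi^{-1}(0.6)$, that is, at $k\approx(0.974\,m)^{m/4}$. Between $1.507^m$ and that degree, the first stage flags almost every good edge and the second restores all of them.

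## 5 Conclusion

In high intrinsic dimension, ORC-ManL passes abruptly from destroying the graph to recovering it exactly. Moving $\theta$ into $(-2,-1)$, outside the original parameter range, reduces the required degree by an exponential factor when shortcuts are sparse.

Our results are asymptotic and do not estimate the subexponential factors that matter in small dimension. We have also not determined the threshold at $\theta=-1$ or $\theta=0$, which sit exactly on a plateau. There our results give only the bounds that follow from monotonicity.

## References

- V. Anantharam and F. Baccelli. The Boolean model in the Shannon regime: three thresholds and related asymptotics. *J. Appl. Probab.*, 2016.
- M. Bernstein, V. de Silva, J. Langford and J. Tenenbaum. Graph approximations to geodesics on embedded manifolds. Technical report, 2000.
- B. Bhattacharya and S. Mukherjee. Exact and asymptotic results on coarse Ricci curvature of graphs. *Discrete Math.*, 2015.
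- P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
- P. Erdős and P. Tetali. Representations of integers as the sum of $k$ terms. *Random Structures Algorithms*, 1990.
- N. García Trillos and M. Weber. Continuum limits of Ollivier's Ricci curvature on data clouds. arXiv:2307.02378, 2023.
- A. Hickok and A. Blumberg. Discrete scalar curvature as a weighted sum of Ollivier-Ricci curvatures. arXiv:2510.04936, 2025.
- P. van der Hoorn, G. Lippner, C. Trugenberger and D. Krioukov. Ollivier curvature of random geometric graphs converges to Ricci curvature of their Riemannian manifolds. arXiv:2009.04306, 2020.
- K. Iwasaki, T. Le and H. Hino. Sobolev–Ricci curvature. arXiv:2603.12652, 2026.
- M. Kahle, M. Tian and Y. Wang. Local cliques in ER-perturbed random geometric graphs. arXiv:1810.08383, 2018.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
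- Y. Lin, L. Lu and S.-T. Yau. Ricci curvature of graphs. *Tohoku Math. J.*, 2011.
- G. Micaletto and T. Nigrelli. Local limits and fast bounds for Ollivier–Ricci curvature. arXiv:2603.13535, 2026.
- Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*, 2009.
- S. Parthasarathy, D. Sivakoff, M. Tian and Y. Wang. A quest to unravel the metric structure behind perturbed networks. arXiv:1703.05475, 2017.
- M. Penrose. Continuum percolation and Euclidean minimal spanning trees in high dimensions. *Ann. Appl. Probab.*, 1996.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- T. Saidi, A. Hickok and A. Blumberg. Recovering manifold structure using Ollivier-Ricci curvature. *ICLR*, 2025a. arXiv:2410.01149.
- T. Saidi, A. Hickok, B. Rieck and A. Blumberg. EmbedOR: provable cluster-preserving visualizations with curvature-based stochastic neighbor embeddings. arXiv:2509.03703, 2025b.
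- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

## A Appendix

### A.1 Conventions

Scale so that $\epsilon=1$. Put $\nu=k/\omega_m$ and $K=\lceil3\log n\rceil=e^{o(m)}$. The letters $\beta,\beta'$ denote positive constants independent of $m$. The notations $o_P$ and $O_P$ refer to bounds in probability.

**Poissonization.** We let the number of points be Poisson with mean $n$. It equals $n$ with probability of order $n^{-1/2}$, so events of probability $O(1/n)$ remain negligible for exactly $n$ points. It is at least $n$ with probability at least $1/2$, so upper tail bounds for increasing counts also transfer.

We use the Mecke formula (Last and Penrose, 2017, Chapter 4). It computes an expected sum over tuples of distinct Poisson points by adding the tuple to the process and integrating against the intensity. To prove a claim for all good edges, it thus suffices to add two fixed points $x,y$ and prove the claim with probability $1-O(n^{-3})$, uniformly in $x,y$. We call this *overwhelming probability* (w.o.p.).

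A Poisson count with mean at least $e^{\beta m}$ is within a factor $1+o(1)$ of its mean, except with probability $\exp(-e^{\beta'm})$. This bound can be summed over all points or pairs.

**The local picture.** By Lemma A.1, we may compute curvature in the graph $G_0$ of good edges. Replace points by their projections, and use normal coordinates at $x$ on a ball of large fixed radius, with norm $|\cdot|$. By Proposition 1 and Lemma A.1, the following hold for some $\zeta=o(1/m)$.

- We have $x=0$ and $y=te_1$ with $0\le t\le1+\zeta$. The other points form a Poisson process of intensity $(1+o(1))\nu$, which we extend to $\mathbb R^m$ by independent auxiliary points.
- **(S)** Points at distance at most $1-\zeta$ are adjacent in $G_0$, and points at distance greater than $1+\zeta$ are not.

Our exceptional events depend only on the points. Outside them, our conclusions hold for every graph satisfying (S), so we never condition on Assumption 3.

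W.o.p. both $x$ and $y$ have $(1+o(1))k$ neighbors. The process contains $K$ independent homogeneous Poisson processes of intensity $\nu'=(1-o(1))\nu/K$, which we call the *layers*. By passing to subsequences, uniformity in $x,y$ reduces to the case $t^2\to s\in[0,1]$. For $a$ near $x$ and $b$ near $y$, write $u=a-x$ and $v=b-y$.

**Spread tuples.** Let $Z$ be a random tuple of points in $\mathbb R^m$, and let $f_I$ be the density of the subtuple $Z_I$. Call $Z$ *spread* if, for some fixed $\beta>0$, with probability $1-o(1)$,
$$f_I(Z_I)\le e^{-\beta m}\nu^{|I|}\quad\text{for all nonempty }I.$$
We use the same term for conditional densities, with the probability taken over the conditioning variable as well.

Suppose $Z$ is Gaussian with covariance $\Sigma\otimes\mathrm{Id}/m$, for a fixed positive definite $\Sigma$. The law of large numbers and $\omega_m=(2\pi e/m)^{m/2}e^{o(m)}$ give
$$\frac{f_I(Z_I)}{\nu^{|I|}}=\left(\frac{h_m^{|I|}}{\det\Sigma_I}\right)^{m/2}e^{o_P(m)}.\tag{1}$$
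So $Z$ is spread if every principal minor satisfies $\det\Sigma_I>h^{|I|}$.

Let $T$ be the increasing radial map that sends $g\sim N(0,\mathrm{Id}/m)$ to the uniform law on $B(0,1-\zeta)$. Then $Tg=(1+O_P(m^{-1/2}))g$. The Jacobian of $T$ at $g$ is the Gaussian density times the volume of the ball, which is $e^{o_P(m)}$. Applying $T$ to such an entry of a tuple therefore preserves spreadness.

### A.2 Proofs of Theorems 3.1, 3.2 and 3.3

Lemma A.3 turns a spread coupling of two balls into a transport plan on the sample. Lemma A.4 shows that no plan can rely on configurations that are too rare. The first two theorems follow by finding where these bounds meet.

*Proof of Theorem 3.1.* **Part (a).** Let $g,g'\sim N(0,\mathrm{Id}/m)$ be jointly Gaussian with coordinatewise correlation $r$. Set $a=x+Tg$ and $b=y+Tg'$. Then $|a-b|^2\to s+2-2r$ in probability.

For $j=1$, choose $r$ slightly above $(1+s)/2$ with $1-r^2>h$. The limiting distance is below $1$. By (1), each of $a,b$ is spread given the other.

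For $j=2$, let $r$ attain the maximum defining $F_2(s)$, and put
$$p=1-r^2,\qquad q_0=(2+2r-s)/4.$$
The first-order condition is $p=4rq_0$, or equivalently $3r^2+(2-s)r=1$. Hence $r\ge1/3$ and $p>q_0$. Since $pq_0=F_2(s)^2>h^2$, we can choose $q\in(0,q_0)$ with $pq>h^2$. With an independent $g''\sim N(0,\mathrm{Id}/m)$, set
$$w=\frac{x+y}{2}+\frac{g+g'}2+\sqrt q\,g''.$$
Both $|w-a|^2$ and $|w-b|^2$ converge to $1-q_0+q<1$. Given $a$, the pair $(g',w)$ is Gaussian with
$$\Sigma=\begin{pmatrix}p&p/2\\p/2&p/4+q\end{pmatrix}.$$
Its principal minors satisfy
$$p>\sqrt{pq}>h,\qquad p/4+q\ge\sqrt{pq}>h,\qquad pq>h^2.$$
So $(b,w)$ is spread given $a$. By symmetry, $(a,w)$ is spread given $b$.

In either case, give the tuple $(a,b)$ or $(a,w,b)$ cost $j$ if its consecutive points are within $1-\zeta$, and cost $3$ otherwise. The expected cost tends to $j$. Lemma A.3 gives $W\le j+\eta$ w.o.p.

**Parts (b) and (c).** Now $s>0$. Call $a\in B(x,1+\zeta)$ *typical* if $|u|\ge1-m^{-1/4}$ and $|u_1|\le m^{-1/4}$. Define typical $b\in B(y,1+\zeta)$ likewise. The other points fill a fraction $o(1)$ of each ball, so w.o.p. they carry mass $o(1)$ under $\mu_x$ and $\mu_y$.

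For typical $a,b$, let $r$ be the cosine of the angle between $u$ and $v$. Then
$$|a-b|^2=s+2-2r+o(1),$$
and both $|a-y|^2$ and $|b-x|^2$ equal $1+s+o(1)$. In particular $a\ne b$, which proves (c). Also, neither $x$ nor $y$ is a common neighbor of $a$ and $b$.

For independent uniform directions, $r$ has density at most $\sqrt m\,(1-r^2)^{(m-3)/2}$. The condition $|a-b|\le1+\zeta$ forces $r\ge(1+s)/2-o(1)$. The expected number of such typical pairs is therefore at most
$$k^2\big(F_1(s)+o(1)\big)^{m/2}=k\big(F_1(s)/h+o(1)\big)^{m/2}.$$

A point $w$ within $1+\zeta$ of both $a$ and $b$ lies in a ball about their midpoint of squared radius $(2+2r-s)_+/4+o(1)$. A negative $r$ gives a smaller ball than $-r$ does. So the expected number of such triples is at most
$$k^3\big(F_2(s)^2+o(1)\big)^{m/2}=k\big(F_2(s)/h+o(1)\big)^m.$$

If $h>F_1(s)$, Lemma A.4 applies to the pairs. If $h>F_2(s)$, it applies to both the pairs and the triples. Thus w.o.p. every coupling moves all but an arbitrarily small mass through at least $j+1$ hops. This proves (b). ∎

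For a typical edge, a one-hop move must travel slightly backward along the edge to compensate for the gaps in the sample. This reduces Theorem 3.2 to a problem about two normal variables.

*Proof of Theorem 3.2.* By Markov's inequality, w.h.p. all but a fraction $o(1)$ of the edges are good and have $t^2\ge1-m^{-3/4}$. Fix such an edge, and put $U=\sqrt m\,u_1$ and $V=\sqrt m\,v_1$. Then
$$\sqrt m\,\big(|a-b|^2-1\big)=\sqrt m\,|u-v|^2-2t(U-V)+o(1).\tag{2}$$
The scaled first coordinate of a uniform point in the ball is asymptotically standard normal. By concentration of counts, w.o.p. the same holds for $U$ under $\mu_x$ and $V$ under $\mu_y$, at any fixed threshold.

**Lower bound on $W$.** For $\alpha=0$, use Theorem 3.1(c). Otherwise fix $\alpha'\in(0,\alpha)$. The expected number of pairs with $|u-v|^2\le\alpha'/\sqrt m$ is at most
$$2k\left(\frac{\alpha'}{\sqrt m\,h_m}\right)^{m/2}\le ke^{-\beta m}.$$
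By Lemma A.4, w.o.p. every coupling gives these pairs mass at most $\eta$.

By (2), any other pair within one hop has $U-V\ge\alpha'/2-o(1)$. So $U\ge\alpha'/4-o(1)$ or $V\le-\alpha'/4+o(1)$. Such pairs have total mass at most $2\Phi(-\alpha'/4)+o(1)$. Pairs with $a=b$ have mass $o(1)$, as in the previous proof. Hence
$$W\ge2-2\Phi(-\alpha'/4)-O(\eta)=2\Phi(\alpha'/4)-O(\eta).$$

**Upper bound on $W$.** For $\alpha=\infty$, use Theorem 3.1(a) with $j=2$. Otherwise fix $\alpha'>\alpha$ and put $d=\alpha'/2+2\eta$.

The laws $N(-d,1)$ and $N(0,1)$ share mass $2\Phi(-d/2)$. So there are two standard normal variables whose difference equals $d$ with this probability. Add a small independent Gaussian to the first and renormalize. This gives standard normal variables $U',V'$ with a joint density, such that
$$\mathbb P(U'-V'>\alpha'/2+\eta)\ge2\Phi(-d/2)-\eta.$$

Set $g_1=U'/\sqrt m$ and $g_1'=V'/\sqrt m$. Let the other coordinate pairs be independent centered Gaussian pairs with variances $1/m$ and correlation $r=1-\alpha'/(2\sqrt m)$. Put $a=x+Tg$ and $b=y+Tg'$.

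The likelihood ratio of $(g,g')$ against an independent pair is $(1-r^2)^{-m/2}e^{o_P(m)}$, and applying $T$ does not change it. The conditional density of $b$ given $a$, divided by $\nu$, is therefore
$$\left(\frac{h_m}{1-r^2}\right)^{m/2}e^{o_P(m)}=\left(\frac{\alpha}{\alpha'}+o(1)\right)^{m/2}e^{o_P(m)}.$$
So $b$ is spread given $a$, and likewise $a$ is spread given $b$.

Since $Tg=(1+O_P(m^{-1/2}))g$, we have $\sqrt m\,|u-v|^2=\alpha'+o_P(1)$ and $(U,V)=(U',V')+o_P(1)$. By (2), $|a-b|\to1$ in probability, and
$$\mathbb P(|a-b|\le1-\zeta)\ge2\Phi(-d/2)-\eta-o(1).$$

As $h=0$, a ball of radius $1/5$ has at least $\sqrt k$ expected points. So w.o.p. any two points of $\mathcal N(x)\cup\mathcal N(y)$ within distance $3/2$ have a common neighbor near their midpoint. Apply Lemma A.3 with cost $1$ for distances up to $1-\zeta$, cost $2$ for other distances up to $3/2$, and cost $3$ otherwise. This gives $W\le2\Phi(d/2)+O(\eta)$.

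Letting $\alpha'\to\alpha$ and $\eta\to0$ in both bounds completes the proof. ∎

It remains to combine the curvature law with the detour threshold of Lemma A.5.

*Proof of Theorem 3.3.* By Lemma A.1, w.h.p. every shortcut is flagged, so $G'$ contains only good edges. By Proposition 1(c), the endpoints of a shortcut have weighted distance at least $(1-o(1))(\pi+1)r_0>L$ in $G'$. Thus every shortcut is deleted.

**Part (a).** Note that $\theta<1-j$. If $h<F_j(1)$, then by Theorem 3.1(a) no good edge is flagged. Otherwise there are $\ell\ge2$ and $S\le\min\{1,L^2/\ell^2\}$ with
$$h<F_j(S),\qquad h<\gamma_\ell(S-\ell^{-2}).$$
By Lemma A.5(a) and Proposition 1, w.h.p. the endpoints of every good edge are joined by $\ell$ good edges of weight at most $\sqrt S$. By Theorem 3.1(a), these edges are unflagged. Their total weight is at most $L$, so no good edge is deleted.

**Part (b).** Let $S$ be the smallest $s\in[0,1]$ with $F_j(s)\le h$. Since $h>F_j(1)$, we have $S<1$. Put $s_\ell=\min\{S,L^2/\ell^2\}$. We claim that
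$$\gamma_\ell(s_\ell-\ell^{-2})<h\quad\text{for all }\ell\ge2.$$
This is clear if $S=0$. Otherwise $F_j(s_\ell)\ge F_j(S)=h>H_j(L)$, and the definition of $H_j$ forces $\gamma_\ell(s_\ell-\ell^{-2})\le H_j(L)$.

Take $\eta$ from Lemma A.5(b), small enough that $S+\eta<1-\eta$. Since $\theta>-j$, Theorem 3.1(b) shows that w.h.p. every edge of $G'$ has $d_{\mathcal M}^2\le S+\eta/2$. A surviving edge is then a pair with $d_{\mathcal M}\le1+\zeta$ of one of two kinds:

- it has $d_{\mathcal M}^2\le1-\eta/2$; or
- it is longer, and its endpoints are joined by a chain with squared geodesic steps at most $S+\eta/2$ and total geodesic length at most $L+\eta/2$.

The expected number of such pairs is at most $nke^{-\beta'm}$, by a volume bound for the first kind and Lemma A.5(b) for the second. This count increases with the point set, and w.h.p. $G$ has at least $nk/3$ edges. Markov's inequality finishes the proof. ∎

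### A.3 Lemmata

The first lemma justifies the local picture.

> **Lemma A.1.** There is $\zeta=o(1/m)$ such that, outside an event of probability $O(1/n)$, the sparsity condition of Assumption 3 implies the following.
>
> (a) Every pair with $d_{\mathcal M}\le1-\zeta$ is an edge, and every good edge has $d_{\mathcal M}\le1+\zeta$.
>
> (b) Uniformly, shortcuts have $\kappa=-2+o(1)$, and the curvatures of a good edge in $G$ and $G_0$ differ by $o(1)$.

*Proof.* (a) For the $\epsilon$-radius graph, this follows from Proposition 1(c).

For the $k$-NN graph, consider a deterministic radius $R=1+o(1/m)$. By Proposition 1 and concentration, each vertex has $kR^m(1+O(\xi_m))$ non-shortcut partners within Euclidean distance $R$, for some $\xi_m\to0$. Choose $\zeta'$ with $\xi_m+\eta_m\ll m\zeta'\ll1$.

More than $k$ such partners lie within $1+\zeta'$, so every $k$-NN radius is at most $1+\zeta'$. Each vertex then has at most $2k$ good edges, and hence at most $3\eta_mk$ shortcuts. Fewer than $(1-3\eta_m)k$ non-shortcut partners lie within $1-\zeta'$, so every $k$-NN radius exceeds $1-\zeta'$. Now apply Proposition 1(c).

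(b) Call a vertex *marked* if it is incident to a shortcut. Marked vertices have mass $O(\eta_m)$ under $\mu_x$ and $\mu_y$. Deleting the shortcuts changes these measures by $O(\eta_m)$.

Let $a\in\mathcal N(x)$ and $b\in\mathcal N(y)$ be unmarked. The edges $xa$ and $yb$ are good, and so is every edge of a path from $a$ to $b$ with at most two hops. If $xy$ is a shortcut, such a path would give $d_{\mathcal M}(x,y)\le4(1+\zeta)$, which is impossible. So $a$ and $b$ are three hops apart. If $xy$ is good, their hop distance is the same in $G$ and $G_0$. ∎

The next lemma says that a Poisson sample can imitate any spread distribution.

> **Lemma A.2.** Let $Z$ have density $f$ on $(\mathbb R^m)^i$. Suppose that, outside an event of probability $\eta'$, we have $f_I(Z_I)\le\eta\,(\nu')^{|I|}$ for all nonempty $I$. Then, for every measurable $\psi$ with values in $[0,1]$,
> $$\mathbb E\left|(\nu')^{-i}\sum_z\psi(z)f(z)-\mathbb E\psi(Z)\right|\le2\eta'+C_i\sqrt\eta.$$
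> The sum runs over $i$-tuples of distinct points of one layer, and $C_i$ depends only on $i$.

*Proof.* Let $\tilde f$ equal $\psi f$ where all the stated inequalities hold, and $0$ elsewhere. Replacing $\psi f$ by $\tilde f$ costs at most $\eta'$ in each of the two terms. The marginals of $\tilde f$ satisfy $\tilde f_I\le\eta(\nu')^{|I|}$ everywhere.

By the Mecke formula, $(\nu')^{-i}\sum\tilde f$ has mean $\int\tilde f$. Its variance is a sum over the ways in which two tuples can share a nonempty set of points. If they share the positions $I$ and $I'$, the corresponding term is $(\nu')^{-|I|}\int\tilde f_I\tilde f_{I'}$, with the shared variables identified. Each term is at most $\eta$, and their number depends only on $i$. ∎

Since $K=e^{o(m)}$, the error in Lemma A.2 is $o(1)$ for any spread tuple.

> **Lemma A.3.** Let $Z=(a,b)$ or $Z=(a,w,b)$ have a density, with $a$ uniform on $B(x,1-\zeta)$ and $b$ uniform on $B(y,1-\zeta)$. Suppose that the rest of $Z$ is spread given $a$, and also given $b$. Let $\varphi$ be a deterministic cost with values in $[0,3]$ that w.o.p. bounds the hop distance from $a$ to $b$ for all such tuples of sample points. Then, for fixed $\eta>0$, w.o.p.
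> $$W(\mu_x,\mu_y)\le\mathbb E\varphi(Z)+\eta.$$

*Proof.* Let $Z$ have length $i$ and density $f$. Put $k'=\nu'\operatorname{Vol}B(0,1-\zeta)=(1+o(1))k/K$. For one layer, define a measure on tuples of distinct points by
$$\Gamma=(\nu')^{-i}\sum_zf(z)\delta_z.$$
Its first marginal gives a point $a$ mass $Y_a/k'$. Here $Y_a$ is the normalized sum of Lemma A.2 for the conditional density given $a$, with $\psi=1$. By that lemma and the Mecke formula,
$$\mathbb E\sum_a|Y_a-1|/k'=o(1),$$
where $a$ runs over the layer's points in $B(x,1-\zeta)$. The same holds for the last marginal. Taking $\psi=\varphi/3$, and then using Chebyshev's inequality, gives
$$\Gamma(\varphi)=\frac1{k'}\sum_a\mathbb E[\varphi(Z)\mid a]+o_P(1)=\mathbb E\varphi(Z)+o_P(1).$$

Call a layer *regular* if these three errors are at most $\eta$ and it has $(1\pm\eta)k'$ points in each ball. The layers are independent, so more than $\eta K$ are irregular with probability at most $2^Ko(1)^{\eta K}\le e^{-K}\le n^{-3}$.

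Otherwise, sum $\Gamma/K$ over the regular layers. These layers contain all but $O(\eta k)$ of the neighbors of $x$ and of $y$. The sum therefore has first and last marginals within $O(\eta)$ of $\mu_x$ and $\mu_y$, and cost at most $\mathbb E\varphi(Z)+\eta$. Correcting the marginals costs $O(\eta)$. Rescaling $\eta$ proves the lemma. ∎

The converse must also hold with overwhelming probability, because a few exceptional long edges in $G'$ could create many detours.

> **Lemma A.4.** Let $s>0$. Consider a deterministic set of pairs $(a,b)$, or of triples $(a,w,b)$, with $a\in B(x,1+\zeta)$ and $b\in B(y,1+\zeta)$. For triples, assume that $w$ is within $1+\zeta$ of both $a$ and $b$. Suppose the set contains at most $ke^{-\beta m}$ tuples of distinct Poisson points in expectation. Then, for fixed $\eta>0$, w.o.p. every coupling of $\mu_x$ and $\mu_y$ gives mass at most $\eta$ to the pairs $(a,b)$ that occur in these tuples.

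*Proof.* Suppose some coupling gives them more mass. Every atom of $\mu_x$ and $\mu_y$ is at most $2/k$, and the vertices of a maximal matching cover all the pairs. So there are at least $\eta k/4$ such pairs with distinct $a$'s and distinct $b$'s. Choose one tuple for each.

Any $w$ is at distance at least $t/2$ from $x$ or from $y$. The intersection of the balls of radius $1+\zeta$ about $w$ and that endpoint has at most $2k(1-t^2/16)^{m/2}$ expected points. Hence, for a small $\beta'>0$, w.o.p. no point is the middle of more than $\Delta=ke^{-\beta'm}$ chosen tuples.

Each point thus lies in at most $\Delta+2$ chosen tuples. Choosing greedily, we find at least
$$\big(\eta k/4-3K(\Delta+2)\big)^K\ge(\eta k/8)^K$$
sequences of $K$ pairwise disjoint tuples. By the Mecke formula, the expected number of such sequences is at most $(ke^{-\beta m})^K$. Markov's inequality bounds the probability by $(8e^{-\beta m}/\eta)^K\le e^{-K}$. ∎

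The last lemma locates the threshold for detours. A *chain* is a sequence of distinct sample points from $x$ to $y$ with at least two steps.

> **Lemma A.5.** Let $S\in[0,1]$.
>
> (a) If $\ell\ge2$ and $h<\gamma_\ell(S-\ell^{-2})$, then for some $S'<S$, w.o.p. there is a chain of $\ell$ steps, each of squared length at most $S'$.
>
> (b) Suppose that $h>0$ and $\gamma_\ell(\min\{S,L^2/\ell^2\}-\ell^{-2})<h$ for all $\ell\ge2$. Then there are $\eta,\beta>0$ with the following property. If $t^2\ge1-\eta$, a chain with squared steps at most $S+\eta$ and total length at most $L+\eta$ exists with probability at most $e^{-\beta m}$.

*Proof.* Write the points of an $\ell$-step chain as $z_i=(i/\ell)y+w_i$, with $w_0=w_\ell=0$. Let $A$ be the $(\ell-1)\times(\ell-1)$ matrix of the scalar quadratic form $\sum_i(w_i-w_{i-1})^2$. Then $\det A=\ell$. The inverse $A^{-1}$ is the covariance of a Gaussian random walk bridge, whose increments have variance $(\ell-1)/\ell$.

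(a) A set of $i$ indices cuts $[0,\ell]$ into $i+1$ gaps. The corresponding principal minor of $A^{-1}$ is the product of the gaps divided by $\ell$. It is therefore at least
$$(\ell-i)/\ell\ge\ell^{-i/(\ell-1)}.$$
The last inequality holds because $\log(1-i/\ell)$ is concave in $i$, and there is equality at $i=0$ and $i=\ell-1$.

The hypothesis lets us choose $\chi>0$ and $S'$ with
$$\chi\,\ell^{-1/(\ell-1)}>h,\qquad \ell^{-2}+\chi(\ell-1)/\ell<S'<S.$$
Let $(w_i)$ be centered Gaussian with covariance $\chi A^{-1}\otimes\mathrm{Id}/m$. By (1), the tuple $(z_1,\dots,z_{\ell-1})$ is spread. Each squared step converges in probability to $s\ell^{-2}+\chi(\ell-1)/\ell<S'$.

Apply Lemma A.2 with $\psi$ the indicator that all squared steps are at most $S'$. Each layer contains a suitable chain with probability $1-o(1)$. All $K$ layers fail with probability at most $e^{-K}$.

(b) Take $\eta<1/2$, and round step lengths up to multiples of $1/m$. For a fixed number of steps, there are polynomially many rounded sequences $(t_i)$.

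Fix $\ell_0$ with $(L+1)^2/\ell_0^2<h$. A chain with more than $\ell_0$ steps begins with $\ell_0$ steps to distinct Poisson points. By the AM–GM inequality, the expected number of such beginnings is at most
$$m^{O(1)}k^{\ell_0}\big((L+1)/\ell_0\big)^{m\ell_0},$$
which is exponentially small.

For $2\le\ell\le\ell_0$, let $\mathcal V(t_1,\dots,t_\ell)$ be the volume of the set of $(z_1,\dots,z_{\ell-1})$ with $|z_i-z_{i-1}|\le t_i$ for all $i$. Permuting the increments preserves volume, so $\mathcal V$ is symmetric. The constraints are jointly convex in the $z_i$ and the $t_i$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\mathcal V$ is log-concave. It follows that
$$\mathcal V(t_1,\dots,t_\ell)\le\mathcal V(\bar t,\dots,\bar t),$$
where $\bar t$ is the mean of the $t_i$.

The set on the right lies in the ellipsoid $\sum_i|w_i-w_{i-1}|^2\le\ell(\bar t^{\,2}-t^2/\ell^2)$, whose volume is
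$$\omega_{m(\ell-1)}\,\ell^{-m/2}\big[\ell(\bar t^{\,2}-t^2/\ell^2)_+\big]^{m(\ell-1)/2}.$$
By Stirling's formula, $\omega_{m(\ell-1)}=\omega_m^{\ell-1}(\ell-1)^{-m(\ell-1)/2}e^{o(m)}$. The expected number of chains with these rounded lengths is thus at most
$$\left(\frac{\gamma_\ell(\bar t^{\,2}-t^2/\ell^2)_+}{h}+o(1)\right)^{m(\ell-1)/2}.$$
Here $\bar t^{\,2}\le\min\{S+\eta,(L+\eta)^2/\ell^2\}+o(1)$ and $t^2\ge1-\eta$. For small $\eta$, the base is at most a constant less than $1$, for each of the finitely many $\ell\le\ell_0$. Summing over $\ell$ and the rounded sequences proves (b). ∎

### A.4 Propositions

*Proof of Proposition 1.* (a) Parametrize the tube by a point of $\mathcal M$ and a normal vector. The Jacobian is $\det(\mathrm{Id}-\mathcal S)$, where the shape operator $\mathcal S$ has norm at most $\tau/r_0=o(1/m)$. The Jacobian is thus $1+o(1)$. The Gaussian factor has the same integral over every normal fiber.

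(b) By the Gauss equation, sectional curvatures lie in $[-2/r_0^2,1/r_0^2]$. A closed curve has total curvature at least $2\pi$ by Fenchel's theorem, so closed geodesics have length at least $2\pi r_0$. Klingenberg's lemma then gives injectivity radius at least $\pi r_0$.

By Rauch comparison, the exponential map changes lengths by a factor $1+O(R^2/r_0^2)=1+o(1/m)$ on the ball of radius $3R$. That ball contains all minimizing geodesics between points of the ball of radius $R$. Both claims follow.

(c) Let $p,q$ be the projections of $x,y$. If $d\le\pi r_0$, then $\|p-q\|\ge2r_0\sin(d/2r_0)$ (Bernstein et al., 2000, Lemma 3). If $\pi r_0<d\le(\pi+1)r_0$, this bound and the triangle inequality give $\|p-q\|\ge r_0$. The hypotheses therefore force $d\le4$, and
$$\|p-q\|^2=d^2\big(1+O(r_0^{-2})\big).$$
By Taylor's formula along the geodesic, the component of $p-q$ normal to $\mathcal M$ at either endpoint is at most $d^2/2r_0$. Hence
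$$\|x-y\|^2=\|p-q\|^2+O(\tau d^2/r_0)+\|(x-p)-(y-q)\|^2.$$
The last term lies between $0$ and $4\tau^2=o(1/m)$. ∎

*Proof of Proposition 2.* Fix $x$ in the tube. The projections of its shortcut neighbors lie in
$$Q=\{q\in\mathcal M:\ d_{\mathcal M}(x,q)>(\pi+1)r_0,\ \|q-x\|\le1+\tau\}.$$
Let $q,q'\in Q$ have geodesic distance $d$.

If $d\le2$, the squared distance to $x$ has second derivative at least $1$ along their geodesic. Its value at the midpoint is thus at most $(1+\tau)^2-d^2/8$. By branch separation, that value is at least $(s_0-\tau)^2>1$. So $d\le5\sqrt\tau$. If instead $d>2$, then $\|q-q'\|>1$, by the chord bound above or by branch separation.

A packing argument in $\mathbb R^D$ now covers $Q$ by at most $4^D$ geodesic balls of radius $5\sqrt\tau$. The expected number of shortcuts at $x$ is therefore at most
$$\varrho=2k\,4^D(5\sqrt\tau)^m.$$
Since $D$ and $\log k$ are $O(m)$ and $\tau\to0$, this decays faster than any exponential in $m$. Thus w.o.p. a given vertex has fewer than $K$ shortcuts.

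The expected number of shortcuts meeting a given geodesic ball of radius $2$ is at most $2^{m+1}k\varrho\le1/e$. By the Mecke formula, the ball meets $K$ disjoint shortcuts with probability at most $e^{-K}$.

Apply these bounds at every vertex, and consider a maximal family of disjoint shortcuts meeting its ball. Outside an event of probability $O(1/n)$, each vertex has at most $2K^2+K$ neighbors incident to a shortcut. Each vertex also has at least $k/2$ neighbors, by Proposition 1 and concentration. Since $K^2=o(k)$, Assumption 3 follows. ∎
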